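# SHARP LOWER BOUNDS FOR A VISCOSITY ALGORITHM WITH STABLE STEP SIZES FOR TWO MONOTONE GENERALIZED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*Yao, Postolache and Yao proposed a viscosity algorithm for two generalized variational inequalities and asked how its inverse strong monotonicity assumption can be weakened. We study their algorithm for monotone Lipschitz operators with Hölder smoothness of order $p\ge1$, allowing all parameters that satisfy a stability condition. In the dimension-free worst case, every convex combination of the first $N$ iterates has residual of order at least $N^{-(1-1/p)/4}$. The exponent is $1/4$ for affine operators, and for $p=1$ a single example in $\mathbb R^3$ defeats all stable parameters. When there is an interior solution, a step size rule combined with averaging attains this order.*

**Keywords:** generalized variational inequality, common solution, monotone operator, viscosity algorithm, lower bound.

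**MSC2010:** 47H05, 47J25, 65K15, 90C60.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $\mathcal C\subset\mathcal H$ is nonempty, closed and convex. Given $\mathcal A\colon\mathcal C\to\mathcal H$ and $\psi\colon\mathcal C\to\mathcal C$, we write $GVI(\mathcal A,\psi,\mathcal C)$ for the set of all $x\in\mathcal C$ such that
$$\langle\mathcal Ax,\psi(x')-\psi(x)\rangle\ge0,\quad\forall x'\in\mathcal C.$$
For a strongly monotone $\psi$ with range $\mathcal C$, Yao, Postolache and Yao [16] studied the problem of finding
$$x\in GVI(\mathcal A,\psi,\mathcal C)\cap GVI(\mathcal B,\psi,\mathcal C).\tag{1}$$
Their algorithm takes one forward step with each operator and adds two viscosity terms:
$$\begin{cases}\psi(x_n')=\mathrm{proj}_{\mathcal C}[\lambda_n\nu f(x_n)+(1-\lambda_n)(\psi(x_n)-\varsigma_n\mathcal Ax_n)],\\ \psi(x_{n+1})=\sigma_n\psi(x_n)+(1-\sigma_n)\mathrm{proj}_{\mathcal C}[\lambda_n\mu g(x_n)+(1-\lambda_n)(\psi(x_n')-\gamma_n\mathcal Bx_n')].\end{cases}\tag{2}$$
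Their strong convergence theorem requires $\mathcal A$ and $\mathcal B$ to be inverse strongly $\psi$-monotone. They closed by asking how this requirement can be weakened.

For a single variational inequality it can be dropped. Regularized forward steps with vanishing step sizes converge for monotone Lipschitz operators, an idea going back to Bakushinskii and Polyak [2]. Surina et al. [15] recently obtained the residual rate $O(N^{-1/2})$ for such a method, and Cai and Zheng [5] extended it to constrained problems; see also [7].

For several operators, the regularization methods of Anh, Buong and Hieu [1] use inverse uniform accretivity. The products of resolvents of Passty [14] and Bianchi [3] converge in the mean to a zero of the sum, which need not be a common zero. Common solutions of merely monotone problems can be found by using Korpelevich's extragradient step [11], as in [6]. The closest lower bounds known to us concern one affine operator. They are of order $N^{-1}$ for first-order methods [17], and of order $N^{-1/2}$ for the last iterate of a class of stationary methods [8].

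We determine what (2) can achieve for two monotone Lipschitz operators when its parameters are *stable* (Definition 2.2). Square summable steps are stable. So are the usual regularization rules with $\varsigma_n^2+\gamma_n^2=O(\lambda_n)$ and $\sup\sigma_n<1$. Let $p\in[1,\infty]$ be the order of Hölder smoothness of $\mathcal A\circ\psi^{-1}$ and $\mathcal B\circ\psi^{-1}$, where $p=1$ means Lipschitz and $p=\infty$ means affine. Consider problems with an interior solution, in arbitrary dimension. We show that the best worst-case value of $\|\mathcal Ax\|+\|\mathcal Bx\|$ obtainable from $N$ stable iterations, followed by any averaging, has order
$$N^{-\frac14\left(1-\frac1p\right)}.$$
Thus there is no convergence guarantee for Lipschitz operators. The order is $N^{-1/8}$ for operators with a Lipschitz derivative and $N^{-1/4}$ for affine operators. In particular, the one-operator rate of [5, 15] does not extend to (2) with stable parameters. Moreover, every additional derivative improves the exponent, although (2) never evaluates one.

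The hard problem is fixed before the parameters are chosen, so the lower bound covers adaptive and random rules. The construction also gives a sharp bound, with no stability assumption, for $\lambda$-inverse strongly monotone operators and the step range $(0,2\lambda)$ of [16], provided $\lambda^{-1}\le N\le\lambda^{-2}$.

In the hard problem, the two operators push the iterate sideways in opposite directions. A skew-symmetric term disperses these pushes. A nonlinear monotone term then undoes them while almost preserving the distance to the solution. We control the dispersion by a positive commutator, in the manner of Kato [10]. The upper bound is inspired by the random ergodic theorem [9], and it uses the averaging technique for enlargements of monotone operators from [4, 12].

## 2. Notation and Lemmas

A strongly monotone map $\psi$ of $\mathcal C$ onto itself is a bijection. Put
$$A=\mathcal A\circ\psi^{-1},\qquad B=\mathcal B\circ\psi^{-1},\qquad \mathrm{Res}(y)=\|Ay\|+\|By\|.$$
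Then $x$ solves (1) if and only if $y=\psi(x)$ solves the ordinary variational inequalities for both $A$ and $B$ on $\mathcal C$. We call such a $y$ a *common solution*. Also, $\mathcal A$ is $\lambda$-inverse strongly $\psi$-monotone if and only if $A$ is $\lambda$-inverse strongly monotone, that is,
$$\langle Ay-Ay',y-y'\rangle\ge\lambda\|Ay-Ay'\|^2,\quad\forall y,y'\in\mathcal C.$$
We work in the variable $y$ from now on. If $A$ and $B$ are monotone and some common solution lies in $\operatorname{int}\mathcal C$, then the common solutions are exactly the zeros of $\mathrm{Res}$.

**Definition 2.1.** *Let $1\le p<\infty$ and $\ell=\lceil p\rceil-1$. The class $\mathcal M_p$ consists of the monotone $1$-Lipschitz operators $M\colon\mathcal C\to\mathcal H$ that are $\ell$ times Fréchet differentiable on $\operatorname{int}\mathcal C$ and satisfy there*
$$\|D^\ell M(y)-D^\ell M(y')\|\le\|y-y'\|^{p-\ell}.$$
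*The class $\mathcal M_\infty$ consists of the affine monotone $1$-Lipschitz operators.*

We write $\alpha=1-1/p$, with $1/\infty=0$. For parameters $\lambda_n,\sigma_n\in[0,1]$ and $\varsigma_n,\gamma_n\ge0$, we put
$$h_n=\varsigma_n+\gamma_n,\qquad\theta_n=(1-\sigma_n)\lambda_n.$$

**Definition 2.2.** *Let $\Lambda\ge1$. The parameters of the first $N$ iterations are $\Lambda$-stable if*
$$\sum_{n=i}^jh_n^2\le\Lambda\Big(1+\sum_{n=i}^j\theta_n\Big),\quad0\le i\le j<N.\tag{3}$$

The first lemma explains the name. Let $J$ be the counterclockwise rotation of $\mathbb R^2$ through $\pi/2$.

**Lemma 2.1.** *Let $\lambda_n\le1/2$ and $\sigma_n\le\bar\sigma<1$. Apply (2) with $\mathcal C=\mathbb R^2$, $\psi=I$, $\mathcal A=J$, $\mathcal B=-J$ and constant $f,g$. Suppose that, for all $0\le i\le j<N$, the map $x_i\mapsto x_{j+1}$ is $L$-Lipschitz. Then (3) holds with $\Lambda$ depending only on $L$ and $\bar\sigma$.*

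*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Iteration $n$ multiplies differences by
$$\mu_n=\sigma_n+s_n(1-\mathrm i\varsigma_n)(1+\mathrm i\gamma_n),\qquad s_n=(1-\sigma_n)(1-\lambda_n)^2\ge(1-\bar\sigma)/4.$$
The number $c_n=\sigma_n+s_n$ satisfies $s_n\le c_n\le1$ and $c_n\ge(1-\theta_n)^2\ge\exp(-4\theta_n)$. Hence
$$|\mu_n|^2\ge c_n^2+s_n^2(\varsigma_n^2+\gamma_n^2)\ge\exp(-8\theta_n)(1+s_n^2h_n^2/2).$$
The case $i=j$ bounds $h_n$. Therefore $\log|\mu_n|^2\ge ch_n^2-8\theta_n$ for some $c=c(L,\bar\sigma)>0$. Summing from $i$ to $j$ gives (3). □

**Lemma 2.2.** *Let $\theta_n\in[0,1]$, let $b_n,c,c'\ge0$ and let $a_0=0$. Suppose that $a_{n+1}\le(1-\theta_n)a_n+c\theta_n+b_n$ for $0\le n\le j$, and that*
$$\sum_{n=i}^jb_n\le c'\Big(1+\sum_{n=i}^j\theta_n\Big),\quad0\le i\le j.$$
*Then $a_{j+1}\le c+2c'$.*

*Proof.* Put $\varpi_n=\prod_{l=n+1}^j(1-\theta_l)$. Then $a_{j+1}\le\sum_{n\le j}\varpi_n(c\theta_n+b_n)$ and $\sum_{n\le j}\varpi_n\theta_n\le1$. The sequence $\{\varpi_n\}$ is nonnegative and nondecreasing, with $\varpi_j=1$. It is therefore a convex combination of indicator functions of intervals $[i,j]$. This gives $\sum\varpi_nb_n\le c'(1+\sum\varpi_n\theta_n)\le2c'$. □

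The next two lemmas supply the linear and nonlinear parts of the hard problem.

**Lemma 2.3.** *For each integer $d\ge1$ there exist, on $\mathbb R^{2d}$, a skew-symmetric matrix $S$, a symmetric matrix $Q$ and a vector $e$ such that $\|S\|\le1$, $I\preceq Q\preceq3I$, $1/3\le\|e\|\le1$ and*
$$2\langle Qw,Sw\rangle\ge\frac1\pi\langle Qw,e\rangle^2-\frac1d\|w\|^2,\quad\forall w\in\mathbb R^{2d}.\tag{4}$$

*Proof.* Identify $\mathbb R^{2d}$ with $\mathbb C^d$, using the real part of the Hermitian product. Hilbert's inequality (see [13]) states that
$$\Big|\sum_{j\ne k}\frac{\bar w_jw_k}{j-k}\Big|\le\pi\sum_j|w_j|^2.$$
Let $S$ be diagonal with $S_{jj}=\mathrm ij/d$ for $1\le j\le d$. Let $Q_{jj}=2$ and $Q_{jk}=\mathrm i/(\pi(j-k))$ for $j\ne k$. Then $Q$ is Hermitian, and Hilbert's inequality gives $I\preceq Q\preceq3I$.

The matrix $QS-SQ$ has zero diagonal, and all its other entries equal $1/(\pi d)$. Thus
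$$2\langle Qw,Sw\rangle=\langle(QS-SQ)w,w\rangle=\frac1{\pi d}\Big(\Big|\sum_jw_j\Big|^2-\|w\|^2\Big).$$
Now take $e=d^{-1/2}Q^{-1}(1,\dots,1)$. □

**Lemma 2.4.** *For each $\rho\ge0$ there is a monotone operator $G_\rho(t,w)=(F_\rho(t,w),w)$ on $\mathbb R\times\mathbb R^{2d}$ such that $G_\rho(0)=0$ and*
$$F_\rho(t,w)=-\frac{\|w\|^2}{t+\rho}\quad\text{whenever }t>0\text{ and }\|w\|\le t.\tag{5}$$
*Its Lipschitz constant is bounded by an absolute constant. If $\rho>0$ and $1<p<\infty$, then $G_\rho$ is $C^\infty$ and $D^\ell G_\rho$ is $(p-\ell)$-Hölder with constant $C_p\rho^{1-p}$, where $\ell=\lceil p\rceil-1$ and $C_p$ depends only on $p$.*

*Proof.* Fix an even $C^\infty$ function $\chi\colon\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Define $\kappa$ by $\kappa''=2\chi$ and $\kappa(0)=\kappa'(0)=0$. Then $\kappa$ is convex, $|\kappa'|\le4$, and $\kappa$ is affine on $[2,\infty)$. Also $\kappa(s)\le s^2$, with equality on $[-1,1]$. Taking $s'=\kappa'(s)/2$ in $\kappa(s)+\kappa'(s)(s'-s)\le\kappa(s')\le s'^2$ gives
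$$s\kappa'(s)-\kappa(s)\ge\kappa'(s)^2/4.\tag{6}$$

Fix a $C^\infty$ function $\varphi\colon\mathbb R\to[1/2,\infty)$ with $0\le\varphi'\le1$, which is constant for $t\le-1/2$ and equals $t+1$ for $t\ge0$. Put
$$\Phi(s,w)=-s\,\kappa(\|w\|/s),\qquad F_1(t,w)=\Phi(\varphi(t),w)+4(t+1-\varphi(t)).$$
By (6) and $|\kappa'|\le4$, both $\partial_s\Phi$ and $4$ are at least $\|\nabla_w\Phi\|^2/4$. Hence
$$\partial_tF_1=\varphi'\,\partial_s\Phi+4(1-\varphi')\ge\|\nabla_wF_1\|^2/4.$$
The quadratic form of $DG_1$ at a vector $(\tau,z)$ is $\tau^2\partial_tF_1+\tau\langle\nabla_wF_1,z\rangle+\|z\|^2$, which is therefore nonnegative. So $G_1$ is monotone. It satisfies $G_1(0)=0$ and (5).

We claim that each derivative of $\Phi$ of order $j\ge1$ is bounded on $\{s\ge1/2\}$, independently of $d$. It is homogeneous of degree $1-j$, so it suffices to consider $s=1$. For $\|w\|\le3$, use the representation $\Phi=-s\tilde\kappa(\|w\|^2/s^2)$, where $\tilde\kappa$ is smooth. For $\|w\|>2$, the function $\Phi$ is locally a fixed linear combination of $s$ and $\|w\|$. The claim follows in both cases. By the chain rule, $\|D^jG_1\|\le C_j$ for all $j\ge1$.

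For $\rho>0$ set $G_\rho(y)=\rho G_1(y/\rho)$. Then (5) holds and $\|D^jG_\rho\|\le C_j\rho^{1-j}$. Consequently, for $p>1$,
$$\|D^\ell G_\rho(y)-D^\ell G_\rho(y')\|\le C_p\rho^{1-\ell}\min\{1,\|y-y'\|/\rho\}\le C_p\rho^{1-p}\|y-y'\|^{p-\ell}.$$
Finally, let $G_0$ be a locally uniform limit of $G_\rho$ along a sequence $\rho\to0$. Such a limit exists by the Arzelà–Ascoli theorem. □

Higher smoothness enters the upper bound only through the following inequality.

**Lemma 2.5.** *Let $0<r\le1\le R$, and let $\mathcal C$ contain the ball of radius $r$ about $0$. Let $M\in\mathcal M_p$ with $M0=0$, and put $q(y)=\langle My,y\rangle$. There is $C=C(p,r,R)$ such that*
$$\langle My-My',y-y'\rangle\le C\varepsilon^{-1/p}\big(q(y)+q(y')+\varepsilon\big)$$
*for all $\varepsilon\in(0,1]$ and all $y,y'\in\mathcal C$ of norm at most $R$.*

*Proof.* Put $\rho=r\varepsilon^{1/p}/(2R)$. Let $Z$ be a random vector equal to $y$ with probability $\rho/(1+\rho)$ and to $-\rho y$ otherwise. Define $Z'$ independently from $y'$ in the same way. Both have mean zero, so
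$$\mathbb E\langle MZ-MZ',Z-Z'\rangle=\mathbb Eq(Z)+\mathbb Eq(Z').$$
All four terms on the left are nonnegative. Keeping only the one with $(Z,Z')=(y,y')$, we get
$$\rho^2\langle My-My',y-y'\rangle\le2\big[\rho q(y)+\rho q(y')+q(-\rho y)+q(-\rho y')\big].\tag{7}$$
If $p=\infty$, then $q(-\rho y)=\rho^2q(y)$ and the proof is finished.

Let $p<\infty$ and put $\phi(s)=\langle M(sy),y\rangle$. Monotonicity gives $0\le\phi\le q(y)$ on $[0,1]$. The Taylor polynomial $\Pi$ of $\phi$ at $0$ of degree $\ell$ satisfies $|\phi-\Pi|\le C\rho^p$ on $[-\rho,\rho]$. By scaling and the equivalence of norms on polynomials of degree at most $\ell$, we have $|\Pi(-\rho)|\le C\max_{[0,\rho]}|\Pi|$. Hence
$$q(-\rho y)=-\rho\,\phi(-\rho)\le C\rho\,(q(y)+\rho^p).$$
The same holds for $y'$. Substituting both bounds into (7) proves the lemma. □

## 3. Main results

We take $\nu f=\mu g\equiv\psi(x_0)$, a choice of viscosity terms that is admissible in [16]. In the variable $y_n=\psi(x_n)$, scheme (2) becomes the following.

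**Algorithm 3.1.** *Starting from $y_0\in\mathcal C$, compute*
$$\begin{cases}u_n=\mathrm{proj}_{\mathcal C}[\lambda_ny_0+(1-\lambda_n)(y_n-\varsigma_nAy_n)],\\ v_n=\mathrm{proj}_{\mathcal C}[\lambda_ny_0+(1-\lambda_n)(u_n-\gamma_nBu_n)],\\ y_{n+1}=\sigma_ny_n+(1-\sigma_n)v_n,\quad n\ge0,\end{cases}$$
*where $\lambda_n,\sigma_n\in[0,1]$ and $\varsigma_n,\gamma_n\ge0$.*

Let $\mathcal K_N$ be the convex hull of $y_0$ and of all the points $u_n,v_n,y_{n+1}$ with $n<N$.

**Theorem 3.1.** *For $p\in[1,\infty]$ and $\Lambda\ge1$ there is $c=c(p,\Lambda)>0$ with the following property. Let $T\ge1$, $d=\lceil T^\alpha\rceil$ and $\mathcal C=\mathcal H=\mathbb R^{2d+1}$. There exist a unit vector $y_0$ and $(1/T)$-inverse strongly monotone operators $A,B\in\mathcal M_p$ with $A0=B0=0$ such that, for every $N$ and all parameters satisfying*
$$\sum_{n=i}^j\Big(h_n^2+\frac{h_n}T\Big)\le\Lambda\Big(1+\sum_{n=i}^j\theta_n\Big),\quad0\le i\le j<N,\tag{8}$$
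*we have*
$$\mathrm{Res}(y)\ge c\,T^{-\alpha/2},\quad\forall y\in\mathcal K_N.$$
*For $p=1$ one may also take $T=\infty$, reading $1/T=0$ and $T^\alpha=1$.*

*Proof.* **Step 1: the operators.** Put $\rho=T^{-1/p}$ and $a=10^{-3}d^{-1/2}$. Take $S,Q,e$ from Lemma 2.3. Let $G=G_\rho$ if $p<\infty$, and let $G(t,w)=(0,w)$ if $p=\infty$. For $y=(t,w)\in\mathbb R\times\mathbb R^{2d}$ define
$$M_\pm y=\omega\Big[\big(\mp a\langle e,w\rangle,\ Sw\pm ate\big)+\frac1dGy+\frac1Ty\Big].\tag{9}$$
Set $A=M_+$, $B=M_-$ and $y_0=(1,0)$. The number $\omega\in(0,1]$ will be taken small in terms of $p$ and $\Lambda$ only. In this proof, $C$ denotes constants that depend only on $p$ and $\Lambda$, and not on $\omega$.

The first term in (9) is a skew-symmetric linear map. Thus $M_\pm$ vanish at $0$, are $C\omega$-Lipschitz, and satisfy
$$\langle M_\pm y-M_\pm y',y-y'\rangle\ge\frac\omega T\|y-y'\|^2\ge\frac1{C\omega T}\|M_\pm y-M_\pm y'\|^2.$$
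If $1<p<\infty$, then $\rho^{1-p}=T^\alpha\le d$, so the Hölder constant of $D^\ell M_\pm$ is at most $C\omega$. For small $\omega$, both operators therefore belong to $\mathcal M_p$ and are $(1/T)$-inverse strongly monotone.

Let $U$ be the closed ball of radius $b=1/50$ about $y_0$. For $y=(t,w)\in U$,
$$\mathrm{Res}(y)\ge\|M_+y-M_-y\|\ge2\omega at\|e\|\ge\omega a/2.$$
Since $d\le2T^\alpha$, it suffices to prove that $\mathcal K_N\subset U$.

**Step 2: one forward step.** Let $M$ be either operator and let $y=(t,w)\in U$. By (5), $\langle Gy,y\rangle=\rho\|w\|^2/(t+\rho)\le\rho$ when $p<\infty$. The same bound holds when $p=\infty$, since then $\rho=1$. As $\rho/d\le1/T$, we obtain
$$0\le\langle My,y\rangle\le3\omega/T.\tag{10}$$
Put $V(y)=\langle Qw,w\rangle\ge\|w\|^2$ and $V_0=b^2/32$. By (4),
$$\begin{aligned}\langle\nabla V(y),My\rangle&\ge\omega\Big[\frac1\pi\langle Qw,e\rangle^2-2at|\langle Qw,e\rangle|-\frac{\|w\|^2}d+\frac{2V(y)}d\Big]\\&\ge\omega\Big[\frac{V(y)}d-\pi a^2t^2\Big]\ge\frac\omega d\big(V(y)-V_0\big).\end{aligned}\tag{11}$$

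Define
$$X(y)=\max\{V(y)-V_0,0\},\qquad W(y)=\big|\|y\|^2-1\big|.$$
Both functions vanish at $y_0$. The case $i=j$ of (8) shows that all steps are at most $\sqrt{2\Lambda}$. Let $0\le h\le\sqrt{2\Lambda}$, and let $y'$ be the forward step $y-hMy$ or, more generally, any point with
$$\|y'-(y-hMy)\|\le h^2\|My\|.\tag{12}$$
Since $\|My\|\le C\omega$, we have $\|y'-y\|\le C\omega h$. We take $\omega$ so small that this is at most $b/4$ and that $h\omega\le1$.

Expanding the quadratic function $V$ and using (11), we get
$$V(y')-V_0\le(1-h\omega/d)(V(y)-V_0)+C\omega h^2.$$
We expand $\|y'\|^2$ in the same way and use (10). Together these give
$$X(y')\le X(y)+C\omega h^2,\qquad W(y')\le W(y)+C\omega(h^2+h/T).\tag{13}$$

**Step 3: one iteration.** The function $X$ is convex. For $s\in[0,1]$ and arbitrary $y,y'$ we also have
$$W(sy+(1-s)y')\le sW(y)+(1-s)W(y')+s(1-s)\|y-y'\|^2.\tag{14}$$
Suppose that $\|y_n-y_0\|\le b/2$. Each forward step moves the point by at most $b/4$, and averaging with $y_0$ does not increase the distance to $y_0$. So every point formed during iteration $n$ lies in $U$, and
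$$\|v_n-y_n\|\le2b\lambda_n+C\omega h_n.$$
Applying (13), (14) and the convexity of $X$ to the first two lines of Algorithm 3.1, we find
$$\begin{aligned}X(v_n)&\le(1-\lambda_n)X(y_n)+C\omega h_n^2,\\ W(v_n)&\le(1-\lambda_n)W(y_n)+2b^2\lambda_n+C\omega(h_n^2+h_n/T).\end{aligned}$$
Since $\|v_n-y_n\|^2\le8b^2\lambda_n+C\omega h_n^2$, the third line yields
$$\begin{aligned}X(y_{n+1})&\le(1-\theta_n)X(y_n)+C\omega h_n^2,\\ W(y_{n+1})&\le(1-\theta_n)W(y_n)+10b^2\theta_n+C\omega(h_n^2+h_n/T).\end{aligned}\tag{15}$$

**Step 4: induction.** Let $j<N$ and suppose that $\|y_n-y_0\|\le b/2$ for all $n\le j$. By (8), (15) and Lemma 2.2, for small $\omega$,
$$X(y_{j+1})\le2C\omega\Lambda\le b^2/32,\qquad W(y_{j+1})\le10b^2+2C\omega\Lambda\le11b^2.$$
Write $y_{j+1}=(t,w)$. By Step 3 this point lies in $U$, so $t>0$. We have $\|w\|^2\le V(y_{j+1})\le b^2/16$ and
$$|t-1|\le|t^2-1|\le W(y_{j+1})+\|w\|^2\le12b^2\le b/4.$$
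Thus $\|y_{j+1}-y_0\|\le b/2$, which closes the induction. Step 3 now gives $\mathcal K_N\subset U$. □

**Remark 3.1.** For a monotone $1$-Lipschitz $M$, inequality (12) holds for the resolvent step $y'=(I+hM)^{-1}y$ and for the extragradient step $y'=y-hM(y-hMy)$. So Theorem 3.1 remains true, under (8), if any of the forward steps is replaced by one of these. In particular, Corollary 3.1(i) below applies to products of resolvents with square summable parameters, as in [3, 14], whatever the order in which the two operators are used.

We turn to the matching upper bound. Equal steps $\varsigma_n=\gamma_n$ fail even for $A=J$ and $B=-J$, because $(I+\varsigma J)(I-\varsigma J)=(1+\varsigma^2)I$. We therefore switch the ratio of the two steps between $3$ and $1/3$.

**Algorithm 3.2.** *Fix integers $m\ge K\ge1$. Run Algorithm 3.1 for $K$ blocks of $m$ iterations. In block $k$, that is, for $km\le n<(k+1)m$ with $0\le k<K$, use*
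$$\lambda_n=0,\qquad\sigma_n=\frac12,\qquad\varsigma_n=\frac{2+\xi_k}{8m},\qquad\gamma_n=\frac{2-\xi_k}{8m}.$$
*Here, with $z_k=y_{km}$ and $\hat z_k=(1,z_k-y_0)\in\mathbb R\times\mathcal H$, the sign $\xi_k\in\{-1,1\}$ is chosen so that*
$$\xi_k\Big\langle\sum_{j<k}\xi_j\hat z_j,\hat z_k\Big\rangle\le0.\tag{16}$$
*Return $\bar z=\frac1K\sum_{k=0}^{K-1}z_k$.*

Since $\lambda_n=0$, these iterates do not depend on the maps $f$ and $g$ in (2).

**Theorem 3.2.** *Let $p\in[1,\infty]$ and $0<r\le1$. Suppose that $A,B\in\mathcal M_p$ have a common solution $y^*$ with $\|y_0-y^*\|\le1$, and that $\mathcal C$ contains the ball of radius $r$ about $y^*$. Then Algorithm 3.2 gives*
$$\mathrm{Res}(\bar z)\le C(p,r)\,K^{-\alpha/2}.$$
*If (16) is replaced by independent uniformly distributed signs, the same bound holds in expectation.*

*Proof.* Translate so that $y^*=0$. Then $A0=B0=0$. In this proof, $C$ denotes constants that depend only on $p$ and $r$. The operators
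$$M_\pm=\tfrac1{16}\big[(2\pm1)A+(2\mp1)B\big]$$
belong to $\mathcal M_p$ and are $\frac14$-Lipschitz. Since $A$ and $B$ are fixed linear combinations of them, it suffices to bound $\|M_\pm\bar z\|$.

**Step 1: an energy estimate.** For $n$ in block $k$, write
$$u_n=y_n-\varsigma_nAy_n-a_n,\qquad v_n=u_n-\gamma_nBu_n-b_n.$$
Since $y_n,u_n\in\mathcal C$, each of $a_n$, $b_n$, $u_n-y_n$ and $v_n-u_n$ has norm at most $2\|y_n\|/m$. Hence
$$y_{n+1}=y_n-\frac1mM_{\xi_k}y_n-\frac{a_n+b_n}2+O\Big(\frac{\|y_n\|}{m^2}\Big).\tag{17}$$
Testing the projection inequality on the ball of radius $r$ gives $\langle a_n,u_n\rangle\ge r\|a_n\|$ and $\langle b_n,v_n\rangle\ge r\|b_n\|$. Therefore, for an absolute constant $C_0$,
$$\|y_{n+1}\|^2\le\Big(1+\frac{C_0}{m^2}\Big)\|y_n\|^2-\frac2m\langle M_{\xi_k}y_n,y_n\rangle-r(\|a_n\|+\|b_n\|).\tag{18}$$
There are at most $m^2$ iterations, and the subtracted terms are nonnegative. So $\|y_n\|\le R$ for an absolute constant $R\ge1$, and the sum of all the subtracted terms is bounded by an absolute constant.

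Let $Y_k\colon[0,1]\to\mathcal C$ be the piecewise linear curve with $Y_k(j/m)=y_{km+j}$. Put $E_k=\dot Y_k+M_{\xi_k}Y_k$. Interpolation and the remainder in (17) contribute $O(1/m)$ per block. Since $K\le m$, (17) and (18) give
$$\sum_{k<K}\int_0^1\Big(\|E_k\|+\langle M_{\xi_k}Y_k,Y_k\rangle\Big)ds\le C.\tag{19}$$

**Step 2: balance.** Put $\Xi=\frac1K\|\sum_{k<K}\xi_k\hat z_k\|$. By (16), $K^2\Xi^2\le\sum_{k<K}\|\hat z_k\|^2\le CK$. For random signs the same holds in expectation, because $z_k$ is determined by the earlier signs. It thus suffices to prove, for an arbitrary sequence of signs, that
$$\|M_\pm\bar z\|\le C(\Xi+K^{-\alpha/2}).\tag{20}$$

This is trivial if $\Xi\ge1/2$. Otherwise, the proportions $\beta_\pm$ of blocks with $\xi_k=\pm1$ are both at least $1/4$. Let $\bar Y_\pm(s)$ be the mean of $Y_k(s)$ over the blocks with $\xi_k=\pm1$. Then
$$\beta_+\bar Y_+(0)+\beta_-\bar Y_-(0)=\bar z,\qquad\beta_+\bar Y_+(1)+\beta_-\bar Y_-(1)=\bar z+\frac{z_K-z_0}K.\tag{21}$$
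Moreover, $\frac1K\sum_k\xi_k(z_k-\bar z)=2\beta_+\beta_-(\bar Y_+(0)-\bar Y_-(0))$. Hence
$$\|\bar Y_+(0)-\bar Y_-(0)\|\le C\,\Xi.\tag{22}$$

**Step 3: the mean curves almost close up.** Fix a sign and omit it from the notation. Let $\bar M(s)$, $\bar q(s)$ and $\bar E(s)$ be the means of $MY_k(s)$, $\langle MY_k(s),Y_k(s)\rangle$ and $E_k(s)$ over the blocks with that sign. The function
$$\eta=\bar q-\langle\bar M,\bar Y\rangle$$
is half the mean of $\langle MY_k-MY_l,Y_k-Y_l\rangle$ over all ordered pairs of such blocks. In particular, $\eta\ge0$. By (19) and Lemma 2.5 with $\varepsilon=1/K$,
$$\int_0^1(\bar q+\|\bar E\|)\,ds\le\frac CK,\qquad\int_0^1\eta\,ds\le CK^{-\alpha}.\tag{23}$$
Since $\frac12\frac d{ds}\|\bar Y\|^2=\eta-\bar q+\langle\bar E,\bar Y\rangle$, it follows that
$$\|\bar Y_\pm(1)\|^2\le\|\bar Y_\pm(0)\|^2+CK^{-\alpha}.$$

Now apply the identity
$$\beta_+\|\bar Y_+\|^2+\beta_-\|\bar Y_-\|^2=\|\beta_+\bar Y_++\beta_-\bar Y_-\|^2+\beta_+\beta_-\|\bar Y_+-\bar Y_-\|^2$$
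at $s=0$ and at $s=1$. With (21) and (22), it gives $\|\bar Y_+(1)-\bar Y_-(1)\|^2\le C(\Xi^2+K^{-\alpha})$. Using (21) once more, we obtain
$$\|\bar Y_\pm(0)-\bar z\|+\|\bar Y_\pm(1)-\bar z\|\le C(\Xi+K^{-\alpha/2}).\tag{24}$$

**Step 4: the residual.** Again fix a sign. For $y\in\mathcal C$, averaging the inequalities $\langle My-MY_k,y-Y_k\rangle\ge0$ gives
$$\langle My-\bar M,y-\bar Y\rangle\ge-\eta.$$
Take $y=\bar Y+\tau(z-\bar Y)$, where $\|z\|\le r$ and $\tau=K^{-\alpha/2}$. By Lipschitz continuity,
$$\langle M\bar Y-\bar M,z-\bar Y\rangle\ge-\eta/\tau-C\tau.$$
We also have $\langle M\bar Y-\bar M,\bar Y\rangle\ge\eta-\bar q\ge-\bar q$. Adding the two inequalities and minimizing over $z$, we find
$$r\|M\bar Y-\bar M\|\le\bar q+\eta/\tau+C\tau.$$
Hence, by (23),
$$\zeta:=\int_0^1\Big\|\frac{d\bar Y}{ds}+M\bar Y\Big\|\,ds\le CK^{-\alpha/2}.$$

Put $\Delta=\max_s\|\bar Y(s)-\bar Y(0)\|$. Since $M$ is $\frac14$-Lipschitz,
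$$\|\bar Y(s)-\bar Y(0)+sM\bar Y(0)\|\le\Delta/4+\zeta,\quad0\le s\le1.$$
This first gives $\Delta\le\frac43(\|M\bar Y(0)\|+\zeta)$. Taking $s=1$, it then gives
$$\|M\bar Y(0)\|\le\tfrac32\|\bar Y(1)-\bar Y(0)\|+2\zeta.$$
Together with (24), this proves (20). □

The problems in Theorem 3.1 satisfy the assumptions of Theorem 3.2 with $r=1$. The two theorems therefore determine the optimal order.

**Corollary 3.1.** *Let $p\in[1,\infty]$, $\Lambda\ge1$ and $N\ge1$.*

(i) *There is a finite-dimensional unconstrained problem with $A,B\in\mathcal M_p$ and a common solution at distance $1$ from $y_0$ such that, for all $\Lambda$-stable parameters,*
$$\min_{y\in\mathcal K_N}\mathrm{Res}(y)\ge c(p,\Lambda)\,N^{-(1-1/p)/4}.$$
*For $p=1$, one problem in $\mathbb R^3$, depending only on $\Lambda$, serves for all $N$.*

(ii) *Under the assumptions of Theorem 3.2, at most $N$ iterations with $1$-stable parameters give an average $\bar z$ with $\mathrm{Res}(\bar z)\le C(p,r)N^{-(1-1/p)/4}$.*

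*Proof.* For (i), take $T=\sqrt N$. Since $h_n/T\le h_n^2+1/N$, condition (3) implies (8) with $2\Lambda+1$ in place of $\Lambda$. For $p=1$, take $T=\infty$ instead. For (ii), take $K=m=\lfloor\sqrt N\rfloor$, so that $\sum h_n^2=1/4$. □

The example for $p=1$ depends on $\Lambda$ through the scale factor $\omega$. The statement in the abstract that a single example defeats all stable parameters is therefore meant for a fixed stability constant $\Lambda$.

**Corollary 3.2.** *Let $p\in[1,\infty]$, $0<\lambda\le1$ and $\lambda^{-1}\le N\le\lambda^{-2}$.*

(i) *There is a finite-dimensional unconstrained problem with $\lambda$-inverse strongly monotone $A,B\in\mathcal M_p$ and a common solution at distance $1$ from $y_0$ such that, for all $\lambda_n,\sigma_n\in[0,1]$ and all $\varsigma_n,\gamma_n\in(0,2\lambda)$,*
$$\min_{y\in\mathcal K_N}\mathrm{Res}(y)\ge c(p)\,(\lambda N)^{-(1-1/p)/2}.$$

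(ii) *Under the assumptions of Theorem 3.2, at most $N$ iterations with steps in $(0,2\lambda)$ give an average $\bar z$ with $\mathrm{Res}(\bar z)\le C(p,r)(\lambda N)^{-(1-1/p)/2}$.*

*Proof.* For (i), take $T=\lambda N$, so that $T\ge1$ and $1/T\ge\lambda$. Since $h_n\le4\lambda$, condition (8) holds with $\Lambda=20$. For (ii), take $m=\lfloor1/\lambda\rfloor$ and $K=\lfloor\lambda N\rfloor$. Then $1\le K\le m$ and $Km\le N$, and every step is at most $3\lambda/4$. □

Finally, the interior assumption in Theorem 3.2 cannot be dropped, even for linear operators and arbitrary parameters.

**Example 3.1.** Let $\mathcal C=\{(s,t)\in\mathbb R^2:0\le t\le s\}$, $A=-J$, $B=J$ and $y_0=(1,1)$. The only common solution is $0$. We claim that all the points $y_n,u_n,v_n$ have norm at least $1$.

Suppose that $\|y_n\|\ge1$ and put $e=y_n/\|y_n\|$. Then $\langle y_0,e\rangle\ge1$ and $\langle y_0,Je\rangle\ge0$. So the point $z=\lambda_ny_0+(1-\lambda_n)(y_n+\varsigma_nJy_n)$ satisfies $\langle z,e\rangle\ge1$ and $\langle z,Je\rangle\ge0$.

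Projection onto the cone $\mathcal C$ does not decrease the inner product with $e$, so $\langle u_n,e\rangle\ge1$. The polar angle of $u_n$ is $\min\{\arg z,\pi/4\}\ge\arg e$, so $\langle-Ju_n,e\rangle\ge0$. It follows that $\langle v_n,e\rangle\ge1$ and $\langle y_{n+1},e\rangle\ge1$, which proves the claim.

Every point of every $\mathcal K_N$ therefore has first coordinate at least $1/\sqrt2$. By homogeneity, the example can be rescaled so that $\|y_0\|=1$.

## 4. Conclusions

For stable parameters, we have found the cost of replacing inverse strong monotonicity by monotonicity in the algorithm of [16]. On problems with an interior solution, and with averaging allowed, the optimal dimension-free residual has order $N^{-(1-1/p)/4}$. Without smoothness beyond Lipschitz continuity, or without an interior solution, the algorithm may fail altogether.

These bounds concern scheme (2) and the variants in Remark 3.1, rather than all methods. For example, in the unconstrained case, alternating extragradient steps of small constant length give a best residual of order $N^{-1/2}$, by the usual Fejér inequality. Such steps violate (3), and for them the dissipation comes from the second evaluation of each operator.

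Two questions remain open. Our upper bound uses an average of the iterates: can the last iterate attain the same order? And what is the optimal order in Corollary 3.2 when $N>\lambda^{-2}$?
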